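\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Var}{Var}
\newcommand{\N}{\mathcal N}

\title{\bf When are constrained efficiency bounds achievable under covariate-adjusted response-adaptive randomization with general covariates?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trials in precision medicine use covariate-adjusted response-adaptive randomization (CARA) to estimate treatment effects precisely while limiting harm to their subjects. For discrete covariates, Xin and Ma (2024) showed that a stratified doubly-adaptive biased coin design and the stratified difference-in-means estimator attain the constrained efficiency bound of Armstrong (2022). They left continuous covariates open. We answer their question for arbitrary covariates, any number of arms, and finitely or countably many constraints that depend on the unknown response distribution. On any model with $2+\epsilon$ moments, positive conditional variances and a finite bound, the bound is achievable if and only if its value can be estimated consistently from completely randomized data. It is then achieved by a stratified biased coin design that respects the constraints asymptotically, together with the stratified difference-in-means. With finitely many constraints, the criterion always holds; no smoothness, overlap or strict feasibility is needed. With continuous covariates and a constraint on each of infinitely many subgroups, it fails: every design that respects the constraints loses even root-$n$ consistency at some distribution where all of them are slack. For constraints imposed at every covariate value, H\"older continuity of any unknown order restores achievability.
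\end{abstract}

\section{Introduction}

A trial in precision medicine has duties to two groups of patients. Future patients need a precise comparison of the treatments, and enrolled patients should not be exposed too often to a treatment that is poor for their profile. Covariate-adjusted response-adaptive randomization (CARA) addresses both by letting each assignment depend on the accumulated data and on the covariates of the incoming subject (Zhang et al., 2007). One way to implement it is to stratify the subjects and run a doubly-adaptive biased coin design (DBCD; Eisele, 1994; Hu and Zhang, 2004) in each stratum.

Armstrong (2022) determined a limit on the precision of such experiments. It is the bound of Hahn (1998), minimized over the allocations that satisfy finitely many constraints. Xin and Ma (2024) proved that stratified DBCD and the stratified difference-in-means reach this limit. Their theorem concerns two arms and discrete covariates, and it assumes a differentiable target allocation and regular estimating equations. Their leading constraint caps the expected response in each stratum, so the set of permitted allocations is itself unknown. They asked whether and how the bound can be achieved with continuous covariates.

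Much is known when the permitted allocations are given in advance. Pilot and batch designs were studied by Hahn et al.\ (2011), Cytrynbaum (2021), Tabord-Meehan (2023) and Li and Owen (2024). Sequential designs that learn the Neyman allocation were studied by Kato et al.\ (2020), Cook et al.\ (2023) and Li et al.\ (2024). For prespecified assignment proportions, Rafi (2023) attained the corresponding bound under only the conditions used to derive it. Most recently, Li and Simchi-Levi (2026) expressed the bound for a general design through its average propensity score, with constraints entering as an admissible set. Assuming assignment probabilities bounded away from zero, they approached the bound by regression adjustment under rate conditions and by covariate balancing. Within the CARA literature, Fang and Ma (2026) and Tu and Hu (2026) balance continuous covariates around parametric targets. Constraints that must be learned from the responses were treated by Wei et al.\ (2023) for finitely many subgroups. To our knowledge, these works do not determine when the bound is achievable if the covariates are general and the constraints are unknown.

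This paper gives a necessary and sufficient condition and works out its consequences.
\begin{enumerate}
\item The bound is achievable on a model exactly when a single number, the bound itself, is consistently estimable on that model. No rate is required. Moreover, if any design and estimator achieve the bound, then so do a stratified DBCD and the stratified difference-in-means (Theorem \ref{thm:iff}).
\item For finitely many constraints the condition always holds (Theorem \ref{thm:pos}). This answers the question of Xin and Ma for Armstrong's bound. Of their four regularity assumptions, only the moment condition is retained.
\item The stratum-wise constraint of Xin and Ma also has a second continuous analogue, in which it is imposed at every covariate value. Here the answer is negative in general (Theorem \ref{thm:neg}) and positive under H\"older continuity of any order (Corollary \ref{cor:holder}). With continuous covariates and no smoothness, the bound under subgroup constraints is achievable if and only if the number of subgroups is finite (Corollary \ref{cor:dich}).
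\end{enumerate}
The negative result holds at a fixed distribution and already for one covariate. In this it differs from the failure of uniformity in constrained policy learning found by Sun (2021), and from the dimension barrier of Cytrynbaum (2026).

Section 2 sets up the problem, and Section 3 extends the efficiency bound to infinitely many constraints. Section 4 describes the design and proves the characterization. Section 5 applies it to particular constraints, and Section 6 concludes. Full proofs and auxiliary lemmas are in the Appendix.

\section{Framework}
\subsection{Setup}

The covariate $X_i$ takes values in a standard Borel space $\mathcal X$, and $\mathcal W$ is a set of $K\ge2$ arms. Under arm $w$, subject $i$ has a potential response $Y_i(w)$ and potential costs $Z_{i\ell}(w)$, indexed by the positive integers $\ell\le d$, where $d\le\infty$. We collect these in $O_i(w)$. A cost may be a function of the covariate and the response, or a separate measurement such as toxicity. The vectors $(X_i,\{O_i(w)\}_{w\in\mathcal W})$ are i.i.d.\ with law $P$. We observe $X_i$, the assignment $W_i$ and $O_i=O_i(W_i)$, whose components are written $Y_i$ and $Z_{i\ell}$. Put
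\[
\mu(x,w)=E\{Y(w)\mid X=x\},\quad \sigma^2(x,w)=\Var\{Y(w)\mid X=x\},\quad r_\ell(x,w)=E\{Z_\ell(w)\mid X=x\}.
\]
The parameter is $\tau=\sum_w a_wEY(w)$ for given nonzero numbers $a_w$. The average treatment effect (ATE) has $\mathcal W=\{0,1\}$ and $(a_0,a_1)=(-1,1)$. Write $\Delta(x)=\sum_wa_w\mu(x,w)-\tau$.

Following Armstrong (2022), a \emph{design} specifies, for each sample size $n$, the assignment $W_i$ as a measurable function of $X_1,\dots,X_n$, $O_1,\dots,O_{i-1}$ and an exogenous random variable $U$. Estimators may also use $U$. Our lower bounds cover this whole class. The design we construct is a CARA procedure: it uses neither future covariates nor the value of $n$.

\subsection{Allocation based on optimization}

Let $\Pi$ be the set of allocations, that is, measurable functions $\pi(x,w)\ge0$ with $\sum_w\pi(x,w)=1$. Define
\[
v(\pi)=E\Delta^2(X)+\sum_w a_w^2E\frac{\sigma^2(X,w)}{\pi(X,w)},\qquad C_\ell(\pi)=\sum_wE\{\pi(X,w)r_\ell(X,w)\},
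\]
and
\begin{equation}\label{eq:opt}
v^*=v^*(P)=\inf\{v(\pi):\pi\in\Pi,\ C_\ell(\pi)\le0\text{ for all }\ell\}.
\end{equation}
Constraint levels are absorbed into the costs, and an equality constraint is a pair of inequalities. For $K=2$ and $d<\infty$, this is the optimization problem of Xin and Ma (2024).

\begin{assumption}\label{a:mom}
For some $q>2$, which may depend on $P$ and is unknown, $E|Y(w)|^q<\infty$ for all $w$. Also $\sup_\ell EZ_\ell^2(w)<\infty$ for all $w$.
\end{assumption}
\begin{assumption}\label{a:fin}
$\sigma(X,w)>0$ a.s.\ for all $w$, and $v^*<\infty$.
\end{assumption}

Let $\mathcal M$ be the set of laws satisfying both assumptions. A \emph{model} is any subset of $\mathcal M$. For $P\in\mathcal M$, problem \eqref{eq:opt} has an a.s.\ unique solution $\pi^*$ (Lemma \ref{lem:stab}). It is positive but need not be bounded away from zero. We call a design \emph{compliant} at $P$ if it meets the constraints in Armstrong's sense:
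\begin{equation}\label{eq:comp}
\frac1n\sum_{i=1}^nr_\ell(X_i,W_i)\le o_P(1)\quad\text{for each }\ell.
\end{equation}

\begin{remark}[Subgroup constraints]\label{rem:sub}
Suppose that large responses are harmful. Let $S=S(X)$ be a subgroup label in a standard Borel space, and let $c$ be a known bounded function. Consider the requirement
\begin{equation}\label{eq:sub}
E\Big\{\sum_w\pi(X,w)\mu(X,w)-c(X)\ \Big|\ S\Big\}\le0\quad\text{a.s.}
\end{equation}
Choose countably many sets $B_\ell\subset\mathcal X$ whose finite disjoint unions form an algebra generating $\sigma(S)$. Then \eqref{eq:sub} is the constraint in \eqref{eq:opt} with $Z_\ell(w)=I\{X\in B_\ell\}\{Y(w)-c(X)\}$. If $S$ has finitely many values, we take $d<\infty$. The choice $S=X$ constrains every covariate value, as Xin and Ma do for discrete $X$.

Compliance does not depend on the choice of the $B_\ell$, because \eqref{eq:comp} extends to every $B\in\sigma(S)$. Indeed, replacing $B$ by a set $B'$ of the algebra changes the average by at most $\sum_wE\{|\mu(X,w)-c(X)|;X\in B\triangle B'\}+o_P(1)$, and this expectation can be made arbitrarily small.
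\end{remark}

\section{The asymptotic efficiency bound for CARA}

We first verify that $v^*$ remains a lower bound when $d=\infty$. A \emph{score} is a collection $s=(s_X,\{s_w\})$ of bounded functions with $Es_X(X)=0$ and $E\{s_w(X,O(w))\mid X\}=0$. For small $|t|$, let $P_{t,s}$ be obtained by multiplying the law of $X$ by $1+ts_X$ and the conditional law of each $O(w)$ by $1+ts_w$. The coupling of different arms does not affect the observed data. We have $\tau(P_{t,s})=\tau+t\dot\tau(s)+O(t^2)$, where
\[
\dot\tau(s)=E\{\Delta(X)s_X(X)\}+\sum_wa_wE[\{Y(w)-\mu(X,w)\}s_w(X,O(w))].
\]
A loss $L:\mathbb R\to[0,\infty)$ is subconvex if its sublevel sets are closed, convex and symmetric.

\begin{proposition}\label{prop:lb}
Let $P\in\mathcal M$. For every design compliant at $P$, every estimator $\tilde\tau_n$ and every subconvex $L$,
\[
\sup_s\sup_F\liminf_{n\to\infty}\max_{h\in F}E_{P_{h/\sqrt n,s}}L\big(\sqrt n\{\tilde\tau_n-\tau(P_{h/\sqrt n,s})\}\big)\ge E_{T\sim\N(0,v^*)}L(T),
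\]
where $F$ ranges over the finite subsets of $\mathbb R$.
\end{proposition}
\begin{proof}
A minimax argument yields a nearly least favorable score and a finite combination of constraints that limits the information of every compliant design. Section \ref{pf:lb} gives the proof.
\end{proof}

\begin{remark}
For $d<\infty$ this is the bound of Armstrong (2022), whose likelihood argument we follow. Li and Simchi-Levi (2026) give a related variance bound for locally unbiased estimators. Throughout, ``the bound'' means the nonparametric quantity $v^*(P)$, also when $P$ is restricted to a smaller model.
\end{remark}

\section{The asymptotically efficient estimation under CARA}

A \emph{completely randomized sample} consists of i.i.d.\ records $(X_i,W_i,O_i)$ in which $W_i$ is uniform on $\mathcal W$ and independent of the subject. We say that $v^*$ is \emph{estimable} on a model $\mathcal P$ if there are statistics $T_m$ of such a sample of size $m$, possibly randomized, with $T_m\to v^*(P)$ in probability for every $P\in\mathcal P$. Section 4.1 turns any such sequence into a design. Section 4.2 analyzes the estimator, and Section 4.3 proves the converse. An explicit $T_m$ is given in Section 5.

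\subsection{CARA based on optimization}

Fix nested finite partitions $\mathcal A_k$ of $\mathcal X$ that together generate its $\sigma$-field, and let $J_k$ be the number of cells of $\mathcal A_k$. Fix numbers $\delta_k\in(0,1/K]$ decreasing to zero, with
\begin{equation}\label{eq:tune}
\log(J_k/\delta_k)=o(k).
\end{equation}
Such choices always exist, since a partition may be repeated. Let $\Pi_k$ be the set of allocations that are constant on the cells of $\mathcal A_k$ and are at least $\delta_k$. Write $E_k$ for conditional expectation given the cell of $X$. Let $\mu_k(x,w)$ and $\sigma_k^2(x,w)$ be the mean and variance of $Y(w)$ in the cell of $x$, and let $\Delta_k=E_k\Delta$. For $\pi\in\Pi_k$, the stratified variance and the constraint violation are
\[
v_k(\pi)=E\Delta_k^2(X)+\sum_wa_w^2E\frac{\sigma_k^2(X,w)}{\pi(X,w)},\qquad G_k(\pi)=\max\big\{0,\max_{\ell\le k\wedge d}C_\ell(\pi)\big\}.
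\]
We estimate them from a completely randomized sample of size $m_k=\lceil2^{k/2}\rceil$. Let $\hat\mu_k(x,w)$ be the average response to arm $w$ in the cell of $x$; empty averages are always set to zero. With $\widehat{\Var}$ denoting the empirical variance over the sample, put
\begin{align*}
\hat v_k(\pi)&=\widehat{\Var}\Big\{\sum_wa_w\hat\mu_k(X_i,w)\Big\}+\frac K{m_k}\sum_i\frac{a_{W_i}^2\{Y_i-\hat\mu_k(X_i,W_i)\}^2}{\pi(X_i,W_i)},\\
\hat G_k(\pi)&=\max\Big\{0,\max_{\ell\le k\wedge d}\frac K{m_k}\sum_i\pi(X_i,W_i)Z_{i\ell}\Big\}.
\end{align*}

The trial runs in stages $k=1,2,\dots$, and stage $k$ enrolls $2^k$ subjects as follows.

\medskip
(1) \emph{Start-up block.} Assign the first $m_k$ subjects by complete randomization, and compute $\hat v_k$ and $\hat G_k$ from them. Form $k$ disjoint groups of $\lfloor m_k/k\rfloor$ of these subjects, evaluate $T_{\lfloor m_k/k\rfloor}$ independently on each, and let $\bar T_k$ be the lower median of the results.

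(2) \emph{Target.} Let $\rho_k$ be the solution of least Euclidean norm of the convex program
\begin{equation}\label{eq:target}
\min_{\pi\in\Pi_k}\ \max\{\hat v_k(\pi)-\bar T_k,\ \hat G_k(\pi)\}.
\end{equation}

(3) \emph{Main block.} For the remaining subjects, start a new DBCD in each cell of $\mathcal A_k$. If the target in the cell is $(\rho_w)$ and the current arm proportions are $(x_w)$, assign arm $w$ with the probability of Hu and Zhang (2004),
\begin{equation}\label{eq:dbcd}
\frac{\rho_w(\rho_w/x_w)^\gamma}{\sum_{w'}\rho_{w'}(\rho_{w'}/x_{w'})^\gamma},
\end{equation}
where $\gamma\ge0$ is fixed. Until every arm has appeared in the cell, use probability $\rho_w$.
\medskip

Program \eqref{eq:target} avoids having to choose a tolerance for the constraints. Stratification distorts them by an amount that can vanish arbitrarily slowly, so no fixed tolerance is known to be adequate. The estimate $\bar T_k$ instead tells the design what variance to aim for, and the design minimizes the violation at about that variance.

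\begin{theorem}\label{thm:design}
Let $P\in\mathcal M$ and suppose that $T_m\to v^*(P)$ in probability. Then, almost surely,
\[
\bar T_k\to v^*,\qquad v_k(\rho_k)\to v^*,\qquad \rho_k\to\pi^*\text{ in }L^1(P_X).
\]
For every $f$ with $E|f(X,w,O(w))|<\infty$ for all $w$,
\begin{equation}\label{eq:lln}
\frac1n\sum_{i=1}^nf(X_i,W_i,O_i)\to\sum_wE\{\pi^*(X,w)f(X,w,O(w))\}\quad\text{a.s.}
\end{equation}
In particular, the design is compliant, and $n^{-1}\sum_{i\le n}Z_{i\ell}\to C_\ell(\pi^*)\le0$ a.s.\ for all $\ell$.
\end{theorem}
\begin{proof}
Allocations in $\bigcup_k\Pi_k$ approximate $\pi^*$ in both variance and cost, so the value of \eqref{eq:target} tends to zero. Strict convexity then forces $\rho_k$ to converge. See Section \ref{pf:design}.
\end{proof}

\subsection{The asymptotic variance of stratified difference-in-means}

A \emph{stratum} consists of the subjects of one block of a stage $k$ whose covariates lie in one cell of $\mathcal A_k$. Among the first $n$ subjects, let $n(g)$ be the size of stratum $g$ and $\bar Y(g,w)$ its average response to arm $w$. The estimator is
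\[
\hat\tau_n=\sum_g\frac{n(g)}n\sum_wa_w\bar Y(g,w).
\]
For the ATE this is the ordinary stratified difference-in-means.

\begin{theorem}\label{thm:clt}
Under the conditions of Theorem \ref{thm:design}, $\hat\tau_n\to\tau$ a.s.\ and
\[
\sqrt n(\hat\tau_n-\tau)\xrightarrow{d}\N(0,v^*).
\]
The estimator is regular: for every score $s$ and every $h$, $\sqrt n\{\hat\tau_n-\tau(P_{h/\sqrt n,s})\}$ has the same limit under $P_{h/\sqrt n,s}$.
\end{theorem}
\begin{proof}
A finite-sample bound for one DBCD stratum reduces $\hat\tau_n$ to a martingale. Since $1/\pi^*$ may be unbounded, we compare this martingale with one that has truncated weights and then remove the truncation. See Section \ref{pf:clt}.
\end{proof}

Thus equality holds in Proposition \ref{prop:lb} for bounded continuous subconvex losses. The latest $\bar T_k$ is a consistent variance estimator and gives asymptotically valid Wald intervals.

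\subsection{A necessary and sufficient condition}

\begin{theorem}\label{thm:iff}
For every model $\mathcal P\subset\mathcal M$, the following are equivalent.
\begin{enumerate}
\item[(i)] Some design and estimator satisfy $\sqrt n\{\tilde\tau_n-\tau(P)\}\xrightarrow{d}\N(0,v^*(P))$ for all $P\in\mathcal P$.
\item[(ii)] The bound $v^*$ is estimable on $\mathcal P$.
\item[(iii)] For some sequence $T_m$, the stratified DBCD of Section 4.1 and the estimator $\hat\tau_n$ satisfy all conclusions of Theorems \ref{thm:design} and \ref{thm:clt} for all $P\in\mathcal P$.
\end{enumerate}
\end{theorem}
\begin{proof}
The preceding theorems show that (ii) implies (iii), and (iii) clearly implies (i). For the remaining implication, we extract independent replications of the efficient trial from a completely randomized sample and measure their spread. See Section \ref{pf:iff}.
\end{proof}

When these statements hold, we say that the bound is \emph{achievable} on $\mathcal P$.

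\begin{remark}
For i.i.d.\ data, Klaassen (1987) related the existence of efficient estimators to estimability of the influence function. Theorem \ref{thm:iff} is in the same spirit. Because the experimenter controls the assignments, the condition here involves only one real parameter.
\end{remark}

\section{Achievability under different constraints}
\subsection{Cases where the bound is achievable}

Given a completely randomized sample of size $m\ge2$, take the largest $k$ with $m_k\le m$. Using the first $m_k$ records, set
\begin{equation}\label{eq:T}
T_m=\min\{\hat v_k(\pi):\pi\in\Pi_k,\ \hat G_k(\pi)\le\sqrt{\delta_k}\}.
\end{equation}
Set $T_m=0$ if this program is infeasible or $m=1$. A vanishing relaxation of estimated constraints was also used by Wei et al.\ (2023). With norms taken under $P_X$, define
\[
\omega_k(P)=\sum_w\Big\{\|\mu(\cdot,w)-\mu_k(\cdot,w)\|_2^2+\|\sigma(\cdot,w)-E_k\sigma(\cdot,w)\|_2^2+\max_{\ell\le k\wedge d}\|r_\ell(\cdot,w)-E_kr_\ell(\cdot,w)\|_1\Big\}.
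\]

\begin{theorem}\label{thm:pos}
Let $P\in\mathcal M$. In each of the following cases, the statistic \eqref{eq:T} is consistent for $v^*(P)$, so the conclusions of Theorems \ref{thm:design} and \ref{thm:clt} hold.
\begin{enumerate}
\item[(a)] There are finitely many constraints.
\item[(b)] $\mathcal X=\{1,2,\dots\}$, the constraint is \eqref{eq:sub} with $S=X$ and $B_\ell=\{\ell\}$, and $\mathcal A_k$ consists of $\{1\},\dots,\{k\}$ and $\{x>k\}$.
\item[(c)] $\omega_k(P)=o(\delta_k)$.
\end{enumerate}
\end{theorem}
\begin{proof}
In each case we find an allocation in $\Pi_k$ that is nearly optimal and has violation $O(\delta_k)$. The key to (a) is that a nearly optimal step function can reproduce the costs of $\pi^*$ exactly, however rough $\pi^*$ is. See Section \ref{pf:pos}.
\end{proof}

By (a), one design and one estimator achieve Armstrong's constrained bound on all of $\mathcal M$. The regression functions need only be measurable, $\pi^*$ may approach zero, and no allocation needs to satisfy the constraints strictly. Even for finite $\mathcal X$, this covers laws at which the Neyman allocation lies exactly on the boundary of a constraint. At such laws the target generally has a kink, which the differentiability assumption of Xin and Ma excludes.

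\begin{corollary}\label{cor:holder}
Let $\mathcal X=[0,1)^p$, and impose \eqref{eq:sub} with $S=X$ and a H\"older continuous $c$. The bound is achievable on the set of all $P\in\mathcal M$ for which $\mu$ and $\sigma$ are H\"older continuous. The exponents, the constants and the covariate distribution may be arbitrary and unknown.
\end{corollary}
\begin{proof}
List the dyadic cubes $B_\ell$ in order of nonincreasing size. Let $\mathcal A_k$ consist of the cubes of side $2^{-\lceil\log_2k\rceil}$, and let $\delta_k=1/\{K\log(k+2)\}$. Then \eqref{eq:tune} holds, and $B_1,\dots,B_k$ are unions of cells. For a common H\"older exponent $\alpha>0$, we get $\omega_k(P)=O(k^{-\alpha})=o(\delta_k)$. Apply (c).
\end{proof}

\subsection{Cases where the bound is not achievable}

Theorem \ref{thm:pos} needs no smoothness for continuous covariates with finitely many subgroups, or for discrete covariates with infinitely many strata. We now show that continuous covariates and infinitely many subgroups cannot be handled together.

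Consider the ATE with binary responses, under \eqref{eq:sub} with $c=0.7$. Fix a covariate distribution $Q$, which may be known to the experimenter. Let $\mathcal P_Q$ consist of the laws with $X\sim Q$ and $0.4\le\mu\le0.95$ for which there are $\eta>0$ and an allocation $\pi\ge\eta$ such that
\[
\sum_w\pi(x,w)\mu(x,w)\le0.7-\eta\quad\text{for all }x.
\]
Every such law is strictly feasible and belongs to $\mathcal M$.

\begin{theorem}\label{thm:neg}
Suppose that $Q$ has no atoms and that the law of $S$ is not concentrated on a finite set. For every design that is compliant on all of $\mathcal P_Q$, and every estimator $\tilde\tau_n$, there is a fixed $P\in\mathcal P_Q$ with the following properties.
\begin{enumerate}
\item[(a)] The Neyman allocation $\sigma(x,w)/\{\sigma(x,0)+\sigma(x,1)\}$ lies in $[1/3,2/3]$ and gives an expected response of at most $0.67$ at every $x$.
\item[(b)] $\limsup_{n\to\infty}P(\sqrt n|\tilde\tau_n-\tau|>M)\ge0.15$ for every $M<\infty$.
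\end{enumerate}
\end{theorem}
\begin{proof}
If the constraint is severe in a small subgroup, a compliant design must nearly stop using one arm there. At any given sample size, this situation can be imitated by regression functions that oscillate rapidly within the subgroup and leave the constraint slack. We repeat the imitation in a sequence of subgroups. See Section \ref{pf:neg}.
\end{proof}

\begin{corollary}\label{cor:dich}
If $Q$ has no atoms, the bound is achievable on $\mathcal P_Q$ if and only if the law of $S$ is concentrated on a finite set.
\end{corollary}
\begin{proof}
Sufficiency is Theorem \ref{thm:pos}(a). If the law of $S$ is not concentrated on a finite set, Theorem \ref{thm:neg} rules out statement (iii) of Theorem \ref{thm:iff}.
\end{proof}

\section{Conclusion}

The pairing of stratified DBCD with the stratified difference-in-means, which Xin and Ma (2024) analyzed for discrete covariates, reaches the constrained bound on every model in $\mathcal M$ on which any procedure does. With finitely many constraints, this includes all of $\mathcal M$. With continuous covariates and infinitely many protected subgroups, some restriction on the model is unavoidable. For constraints at every covariate value, H\"older continuity of unknown order is enough.

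Our design differs from theirs in that it refines the strata and updates the target once per stage. The results are asymptotic and hold at each fixed law and along local alternatives. They are not uniform over the model, and compliance is asymptotic as in \eqref{eq:comp}. We have not studied finite-sample performance or the best choice of partitions.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}\setlength{\parsep}{1pt}}
\item Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.
\item Borwein, J. M. and Lewis, A. S. (1992). Partially finite convex programming, Part I: Quasi relative interiors and duality theory. \emph{Math. Program.} 57, 15--48.
\item Cook, T., Mishler, A. and Ramdas, A. (2023). Semiparametric efficient inference in adaptive experiments. arXiv:2311.18274.
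\item Cytrynbaum, M. (2021). Optimal stratification of survey experiments. arXiv:2111.08157.
\item Cytrynbaum, M. (2026). The limits of experimental design: Covariate balance beyond low dimension. arXiv:2608.18057.
\item Eisele, J. R. (1994). The doubly adaptive biased coin design for sequential clinical trials. \emph{J. Statist. Plann. Inference} 38, 249--261.
\item Fang, H. and Ma, W. (2026). CBARA: Covariate-balanced-and-adjusted response-adaptive randomization. arXiv:2604.25565.
\item Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica} 66, 315--331.
\item Hahn, J., Hirano, K. and Karlan, D. (2011). Adaptive experimental design using the propensity score. \emph{J. Bus. Econom. Statist.} 29, 96--108.
\item Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
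\item Hu, F. and Zhang, L.-X. (2004). Asymptotic properties of doubly adaptive biased coin designs for multitreatment clinical trials. \emph{Ann. Statist.} 32, 268--301.
\item Kato, M., Ishihara, T., Honda, J. and Narita, Y. (2020). Efficient adaptive experimental design for average treatment effect estimation. arXiv:2002.05308.
\item Klaassen, C. A. J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. \emph{Ann. Statist.} 15, 1548--1562.
\item Li, H. H. and Owen, A. B. (2024). Double machine learning and design in batch adaptive experiments. \emph{J. Causal Inference} 12.
\item Li, J. and Simchi-Levi, D. (2026). Semiparametric efficiency in sequential experiments: Characterization and design via average propensity. arXiv:2606.31190.
\item Li, J., Simchi-Levi, D. and Zhao, Y. (2024). Optimal adaptive experimental design for estimating treatment effect. arXiv:2410.05552.
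\item Li, L., Chu, W., Langford, J. and Wang, X. (2011). Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. \emph{Proc. WSDM}, 297--306.
\item Rafi, A. (2023). Efficient semiparametric estimation of average treatment effects under covariate adaptive randomization. arXiv:2305.08340.
\item Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. \emph{Ann. Statist.} 18, 925--938.
\item Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16, 285--319.
\item Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.
\item Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.} 8, 171--176.
\item Sun, L. (2021). Empirical welfare maximization with constraints. arXiv:2103.15298.
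\item Tabord-Meehan, M. (2023). Stratification trees for adaptive randomisation in randomised controlled trials. \emph{Rev. Econ. Stud.} 90, 2646--2673.
\item Tu, F. and Hu, F. (2026). On the theory of covariate-adjusted response-adaptive designs in precision medicine. arXiv:2612.21358.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 299--303.
\item Wei, W., Ma, X. and Wang, J. (2023). Fair adaptive experiments. arXiv:2310.16290.
\item Xin, J. and Ma, W. (2024). On the achievability of efficiency bounds for covariate-adjusted response-adaptive randomization. arXiv:2411.16220.
\item Zhang, L.-X., Hu, F., Cheung, S. H. and Chan, W. S. (2007). Asymptotic properties of covariate-adjusted response-adaptive designs. \emph{Ann. Statist.} 35, 1166--1182.
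\end{list}}

\appendix
\section{Proof of Main Results}

We may assume $2<q\le4$. Except in Section \ref{pf:neg}, we replace $Y(w)$ by $a_wY(w)$, leave the costs unchanged, and take $a_w=1$. The symbol $\lesssim$ hides constants that do not depend on $n$, $k$ or the cell. Cells of probability zero are ignored, and arguments $(X,w)$ are often suppressed. Functionals such as $v(\rho_k)$ are evaluated with the random allocation held fixed.

For $\pi\in\Pi_k$, the law of total variance gives
\begin{equation}\label{eq:id}
v_k(\pi)=v(\pi)+\beta_k(\pi)-E(\Delta-\Delta_k)^2,\qquad \beta_k(\pi)=\sum_wE\frac{(\mu-\mu_k)^2}{\pi}\ge0.
\end{equation}
By martingale convergence, $\mu_k\to\mu$ and $\Delta_k\to\Delta$ in $L^2$. The sets $\Pi_k$ increase to a convex set $\Pi_\infty$, and $v_k(\pi)\to v(\pi)$ for each fixed $\pi\in\Pi_\infty$.

For the design of Section 4.1, let $k(i)$ be the stage of subject $i$ and $\mathcal F_{i-1}$ the history before that subject arrives. Let $\rho_{(i)}$ be the uniform allocation for a start-up subject, and $\rho_{k(i)}$ otherwise. Let $p_i(x,w)$ be the probability of assigning $w$, given $\mathcal F_{i-1}$, if $X_i=x$. Both functions are $\mathcal F_{i-1}$-measurable and constant on the cells of $\mathcal A_{k(i)}$. Since $k(n)\le\log_2(n+1)$, condition \eqref{eq:tune} shows that $1/\delta_{k(n)}$ and the number of strata up to time $n$ are $n^{o(1)}$. There are $O(\sqrt n)$ start-up subjects among the first $n$.

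\subsection{Proof of Proposition \ref{prop:lb}}\label{pf:lb}

Put $I_w(x)=E\{s_w^2(X,O(w))\mid X=x\}$ and $I_\pi(s)=Es_X^2+\sum_wE\{\pi(X,w)I_w(X)\}$. We claim that
\begin{equation}\label{eq:dual}
\sup_s\{2\dot\tau(s)-I_\pi(s)\}\ge v(\pi)\quad\text{for all }\pi\in\Pi.
\end{equation}
The expression in braces is $L^2$-continuous in $s$. By truncating and recentering, we may therefore use square-integrable scores. Take $s_X=\Delta$ and $s_w=u\{Y(w)-\mu\}$ with $u=\min(1/\pi,M)$. The expression becomes $E\Delta^2+\sum_wE\{\sigma^2(2u-\pi u^2)\}\ge E\Delta^2+\sum_wE(\sigma^2u)$. Letting $M\to\infty$ proves \eqref{eq:dual}.

For finitely supported sequences $\lambda\ge0$, define
\[
H(\pi;s,\lambda)=2\dot\tau(s)-I_\pi(s)+\sum_\ell\lambda_\ell C_\ell(\pi).
\]
By \eqref{eq:dual}, $\inf_\pi\sup_{s,\lambda}H\ge v^*$. The set $\Pi$ is convex and weakly compact in $L^2(P_X)^K$. The function $H$ is affine and weakly continuous in $\pi$, and concave and norm continuous in $(s,\lambda)$. Under these conditions the minimax theorem of Sion (1958) permits exchanging the infimum and the supremum. Hence, for any $0<v<v^*$, there are $s$ and $\lambda$ with $2\dot\tau(s)-\bar I>v$, where
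\[
\bar I=\max_{\pi\in\Pi}\Big\{I_\pi(s)-\sum_\ell\lambda_\ell C_\ell(\pi)\Big\}=Es_X^2+E\psi(X),\qquad \psi(x)=\max_w\Big\{I_w(x)-\sum_\ell\lambda_\ell r_\ell(x,w)\Big\}.
\]
We have $\bar I\ge I_{\pi^*}(s)\ge0$, so $\dot\tau(s)>0$ and $s\ne0$. As $\pi^*>0$, it follows that $\bar I>0$ and $\dot\tau(s)^2/\bar I\ge2\dot\tau(s)-\bar I>v$.

The design cancels from the likelihood ratio of $P_{h/\sqrt n,s}$ to $P$. By Taylor expansion and the law of large numbers for bounded martingale differences, the log-likelihood ratio is
\begin{equation}\label{eq:lan}
h\Lambda_n-\tfrac12h^2\mathcal I_n+o_P(1),
\end{equation}
where
\[
\Lambda_n=n^{-1/2}\sum_i\{s_X(X_i)+s_{W_i}(X_i,O_i)\},\qquad \mathcal I_n=Es_X^2+n^{-1}\sum_iI_{W_i}(X_i).
\]
Compliance gives
\[
\mathcal I_n\le Es_X^2+\frac1n\sum_i\psi(X_i)+\sum_\ell\lambda_\ell\frac1n\sum_ir_\ell(X_i,W_i)\le\bar I+o_P(1).
\]

As in Armstrong (2022), we supply the missing information with artificial data. Put $\kappa_n=(\bar I-\mathcal I_n)_+$ and append conditionally independent $\zeta_1,\dots,\zeta_n\sim\N(h\sqrt{\kappa_n/n},1)$. The log-likelihood ratio becomes $h\Lambda_n'-h^2\bar I/2+o_P(1)$, with $\Lambda_n'=\Lambda_n+\sqrt{\kappa_n/n}\sum_j\zeta_j$.

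Reveal $U$, the covariates, the observed responses and the $\zeta_j$, in that order. Under $h=0$, $\Lambda_n'$ is then a martingale sum that satisfies Lyapunov's condition, with total conditional variance $\mathcal I_n+\kappa_n\to\bar I$. Thus $\Lambda_n'\xrightarrow{d}\N(0,\bar I)$. For a locally asymptotically normal experiment with information $\bar I$ and parameter derivative $\dot\tau(s)$, the local asymptotic minimax risk is at least the expectation of $L$ under $\N(0,\dot\tau(s)^2/\bar I)$ (van der Vaart and Wellner, 1996, Theorem 3.11.5). Finally, let $v\uparrow v^*$ and use monotone convergence. \qed

\subsection{Proof of Theorem \ref{thm:design}}\label{pf:design}

Fix $\eta>0$. For large $k$, each of the $k$ independent group estimates misses $v^*$ by more than $\eta$ with probability at most $1/4$. Hoeffding's inequality gives $P(|\bar T_k-v^*|>\eta)\le e^{-k/8}$. Hence $\bar T_k\to v^*$ a.s.

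Lemma \ref{lem:step} provides $\pi\in\Pi_\infty$ with $v(\pi)\le v^*+\eta$ and $C_\ell(\pi)\le\eta$ for all $\ell$. This allocation belongs to $\Pi_k$ for large $k$. By Lemma \ref{lem:est}, the upper limit of the value of \eqref{eq:target} is a.s.\ at most $\eta$. Since $\eta$ is arbitrary, a second use of Lemma \ref{lem:est} gives
\[
\limsup_kv_k(\rho_k)\le v^*,\qquad G_k(\rho_k)\to0\quad\text{a.s.}
\]
Now \eqref{eq:id} and Lemma \ref{lem:stab} imply that, almost surely,
\begin{equation}\label{eq:conv}
\rho_k\to\pi^*\text{ in }L^1(P_X),\qquad v(\rho_k)\to v^*,\qquad \beta_k(\rho_k)\to0.
\end{equation}
Consequently $v_k(\rho_k)\to v^*$.

For bounded $f$, put $\bar f(x,w)=E\{f(X,w,O(w))\mid X=x\}$. By the martingale strong law, the left side of \eqref{eq:lln} equals $n^{-1}\sum_i\sum_w\int p_i\bar f\,dP_X+o(1)$ a.s. Lemma \ref{lem:prob} lets us replace $p_i$ by $\rho_{(i)}$. The start-up subjects are a vanishing fraction, so \eqref{eq:conv} gives \eqref{eq:lln}.

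For integrable $f$, the error from truncating at level $M$ is at most the average of the i.i.d.\ variables $\sum_w(|f(X_i,w,O_i(w))|-M)_+$. Their mean tends to zero as $M\to\infty$, which proves \eqref{eq:lln} in general. Taking $f=r_\ell$ and $f=Z_\ell$ gives the last assertions. \qed

\subsection{Proof of Theorem \ref{thm:clt}}\label{pf:clt}

\emph{Step 1: reduction to a martingale.} Define
\[
\xi_i=\frac{Y_i-\mu_{k(i)}(X_i,W_i)}{\rho_{(i)}(X_i,W_i)}+\Delta_{k(i)}(X_i).
\]
These are martingale differences, because $p_i/\rho_{(i)}$ is constant on cells. We have
\[
n(\hat\tau_n-\tau)=\sum_{i=1}^n\xi_i+R_n,
\]
where $R_n$ is the sum, over strata and arms, of the remainders in Lemma \ref{lem:dbcd}(b). By that lemma and \eqref{eq:cell}, each remainder has second moment $\lesssim\delta_{k(n)}^{-4}n^{2/q}$. There are $n^{o(1)}$ of them, so $ER_n^2\le n^{2/q+o(1)}$.

Since $q>2$, we obtain $R_n=o_P(\sqrt n)$ and $\sum_nE(R_n/n)^2<\infty$. The latter gives $R_n/n\to0$ a.s. Also $E\xi_i^2\lesssim\delta_{k(i)}^{-2}=i^{o(1)}$. The martingale strong law now yields $\hat\tau_n\to\tau$ a.s.

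\emph{Step 2: truncation of the weights.} Fix $M$, put $u=\min(1/\pi^*,M)$, and define the martingale differences
\[
\phi_i=u(X_i,W_i)\{Y_i-\mu(X_i,W_i)\}+\Delta(X_i).
\]
With $k=k(i)$ and $\rho=\rho_{(i)}$,
\[
\tfrac13E\{(\xi_i-\phi_i)^2\mid\mathcal F_{i-1}\}\le\sum_w\int p_i\Big\{\Big(\frac1\rho-u\Big)^2\sigma^2+\frac{(\mu-\mu_k)^2}{\rho^2}\Big\}dP_X+E(\Delta-\Delta_k)^2.
\]
The expression in braces is at most $(1+M)^2\delta_k^{-2}\{\sigma^2+(\mu-\mu_k)^2\}$, and the last factor is bounded in $L^{q/2}$ uniformly in $k$. By Lemma \ref{lem:prob}, replacing $p_i$ by $\rho$ changes the sum of these bounds over $i\le n$ by $o(n)$ a.s.

After this replacement, the bounds for start-up subjects are uniformly bounded and contribute $O(\sqrt n)$ in total. For a subject in the main block of stage $k$, the bound is
\[
\sum_w\int\Big(\frac{\sigma^2}{\rho_k}-2u\sigma^2+\rho_ku^2\sigma^2\Big)dP_X+\beta_k(\rho_k)+E(\Delta-\Delta_k)^2.
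\]
By \eqref{eq:conv} and dominated convergence, this tends a.s.\ to
\[
e_M=\sum_wE\{\pi^*(1/\pi^*-u)^2\sigma^2\}.
\]
Since $\sigma^2/\pi^*$ is integrable, $e_M\to0$ as $M\to\infty$.

A square-integrable martingale $\mathcal D$ started at zero satisfies Lenglart's inequality $P(|\mathcal D_n|>\epsilon)\le\eta/\epsilon^2+P(\langle\mathcal D\rangle_n>\eta)$. Therefore
\begin{equation}\label{eq:trunc}
\limsup_nP\Big\{\Big|n^{-1/2}\sum_{i=1}^n(\xi_i-\phi_i)\Big|>\epsilon\Big\}\le3e_M/\epsilon^2.
\end{equation}

\emph{Step 3: the joint limit.} Fix a score $s$. The pairs $(\phi_i,\ s_X(X_i)+s_{W_i}(X_i,O_i))$ are martingale differences given by one fixed function of the observation. By \eqref{eq:lln}, the averages of their squares and products converge to constants. They are dominated by i.i.d.\ square-integrable variables, so their maximum norm over $i\le n$, divided by $\sqrt n$, tends to zero in $L^2$. These conditions give the martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2). Thus $(n^{-1/2}\sum_i\phi_i,\Lambda_n)$ is asymptotically centered normal. Its variances are $E\Delta^2+\sum_wE(\pi^*u^2\sigma^2)$ and $I_{\pi^*}(s)$, and its covariance is
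\[
E(\Delta s_X)+\sum_wE[\pi^*u\{Y(w)-\mu\}s_w].
\]
As $M\to\infty$, $\pi^*u\uparrow1$. Step 1 and \eqref{eq:trunc} therefore give
\[
\begin{pmatrix}\sqrt n(\hat\tau_n-\tau)\\ \Lambda_n\end{pmatrix}\xrightarrow{d}\N\left(0,\begin{pmatrix}v^*&\dot\tau(s)\\ \dot\tau(s)&I_{\pi^*}(s)\end{pmatrix}\right).
\]
In \eqref{eq:lan}, $\mathcal I_n\to I_{\pi^*}(s)$ by \eqref{eq:lln}. By Le Cam's third lemma, $\sqrt n(\hat\tau_n-\tau)\xrightarrow{d}\N(h\dot\tau(s),v^*)$ under $P_{h/\sqrt n,s}$. This proves regularity. \qed

\subsection{Proof of Theorem \ref{thm:iff}}\label{pf:iff}

It remains to show that (i) implies (ii). We use a block version of the replay method of Li et al.\ (2011). Given a completely randomized sample of large size $m$, let $n=\lfloor\log m/(2\log K)\rfloor$ and form $\lfloor m/n\rfloor$ disjoint sets of $n$ records. On each set, run the design in (i) with a fresh copy of $U$. Feed it the recorded outcomes for as long as its assignments agree with the recorded ones, and accept the set if all $n$ agree.

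The covariates, the potential outcomes and $U$ determine the assignments that the design would make. Given these variables, the acceptance probability is $K^{-n}$. Acceptance is therefore independent of them, and the accepted sets yield independent exact copies $\tilde\tau_n^{(1)},\tilde\tau_n^{(2)},\dots$ of $\tilde\tau_n$.

The number of accepted sets is binomial with mean at least $\lfloor m/n\rfloor m^{-1/2}$. It is thus at least $2n$ with probability tending to one. On that event, define
\[
T_m=\Big[\frac1{\Phi^{-1}(3/4)}\operatorname*{median}_{1\le j\le n}\sqrt{n/2}\,\big|\tilde\tau_n^{(2j-1)}-\tilde\tau_n^{(2j)}\big|\Big]^2,
\]
and otherwise put $T_m=0$. Here $\Phi$ is the standard normal distribution function. The $n$ variables in the median are i.i.d., and their law converges to that of $|\N(0,v^*)|$. Apply Chebyshev's inequality to their empirical distribution function on either side of $\Phi^{-1}(3/4)\sqrt{v^*}$. This gives $T_m\to v^*$ in probability. \qed

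\subsection{Proof of Theorem \ref{thm:pos}}\label{pf:pos}

It suffices to find, for large $k$, deterministic $\pi_k\in\Pi_k$ with
\begin{equation}\label{eq:witness}
G_k(\pi_k)=O(\delta_k),\qquad\limsup_kv_k(\pi_k)\le v^*.
\end{equation}
Indeed, evaluate \eqref{eq:T} on independent samples of sizes $m_k$. By Lemma \ref{lem:est}, almost surely $\pi_k$ is eventually feasible, and the values have upper limit at most $v^*$. The same lemma shows that $G_k\to0$ along the minimizers. By \eqref{eq:id} and Lemma \ref{lem:stab}, the values also have lower limit at least $v^*$. Hence $T_m\to v^*$ in probability.

(a) For every $\eta>0$, Lemma \ref{lem:step} gives an exactly feasible $\pi\in\Pi_\infty$ with $v(\pi)\le v^*+\eta$. For large $k$ it lies in $\Pi_k$, and $v_k(\pi)\to v(\pi)$. Thus a minimizer of $v_k$ over $\{\pi\in\Pi_k:G_k(\pi)=0\}$ satisfies \eqref{eq:witness}.

(b) Let $\pi_k=(1-K\delta_k)\pi^*+\delta_k$ on $\{1,\dots,k\}$, and $\pi_k=1/K$ elsewhere. Then $C_\ell(\pi_k)\le\delta_k\sum_wE|r_\ell|$ for $\ell\le k$, and
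\[
v_k(\pi_k)\le\frac{v^*}{1-K\delta_k}+K\sum_wE\{Y^2(w);X>k\}\to v^*.
\]

(c) Let $\bar\pi=E_k\pi^*$ and $\pi_k=(1-K\delta_k)\bar\pi+\delta_k$. For $\ell\le k\wedge d$,
\[
C_\ell(\bar\pi)=\sum_wE(\pi^*E_kr_\ell)\le C_\ell(\pi^*)+\omega_k\le\omega_k.
\]
Hence $G_k(\pi_k)=O(\delta_k)$. Next,
\[
\sigma_k^2=(E_k\sigma)^2+E_k(\sigma-E_k\sigma)^2+E_k(\mu-\mu_k)^2,
\]
and $(E_k\sigma)^2\le\bar\pi E_k(\sigma^2/\pi^*)$ by the Cauchy--Schwarz inequality. Therefore $v_k(\pi_k)\le v^*/(1-K\delta_k)+\omega_k/\delta_k\to v^*$. \qed

\subsection{Proof of Theorem \ref{thm:neg}}\label{pf:neg}

Hiding structure in fine random oscillations is a device from Ritov and Bickel (1990) and Robins and Ritov (1997). We combine it with a limit on sampling that compliance imposes.

Identify a law with its regression function $x\mapsto(\mu(x,0),\mu(x,1))$. Call it \emph{slack} if, at every $x$, this pair is within $0.01$ of $(0.5,0.9)$ or of $(0.9,0.5)$ in each coordinate. The arm with the smaller mean then has standard deviation in $[0.499,0.5]$, and the other has standard deviation in $[0.286,0.313]$. The Neyman probability of the latter arm lies in $[0.36,0.39]$. The expected response is thus at most $0.51+0.39\times0.4<0.67$. So every slack law belongs to $\mathcal P_Q$ and satisfies (a).

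The assumption on $S$ provides infinitely many disjoint sets in $\sigma(S)$ of positive probability. Their probabilities tend to zero. Start with $\mu^{(0)}\equiv(0.5,0.9)$ and $n_0=1$. We construct slack laws $\mu^{(j)}$ and integers $n_j>n_{j-1}$ such that
\begin{equation}\label{eq:bad}
P_{\mu^{(j)}}\{\sqrt{n_j}\,|\tilde\tau_{n_j}-\tau(\mu^{(j)})|\ge2j-1/2\}\ge1/5.
\end{equation}
At step $j$, choose one of the sets not yet used, say $A_j$, with $p=Q(A_j)\le2^{-j}/(10n_{j-1})$. Only the values on $A_j$ will change.

\emph{Step 1: compliance makes one arm rare.} Put $\epsilon=10^{-5}p^2/j^2$. For $0\le t\le0.005$, let $\nu_t$ equal $\mu^{(j-1)}$ outside $A_j$ and $(0.7-\epsilon,\,0.705+t)$ on $A_j$. Then $\nu_0\in\mathcal P_Q$. To see this, use the Neyman allocation outside $A_j$. On $A_j$, give arm 1 probability $\epsilon/(2\epsilon+0.01)$, which yields expected response $0.7-\epsilon/2$.

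Let $N_w$ be the number of subjects in $A_j$ assigned to arm $w$. Under $\nu_0$, compliance and Remark \ref{rem:sub} give $(0.005N_1-\epsilon N_0)/n\le o_P(1)$. Since $0\le N_w/n\le1$, it follows that $E_{\nu_0}N_1\le201\epsilon n$ for all large $n$. Fix such an $n=n_j>n_{j-1}$ for which also $t=4j/(p\sqrt n)\le0.005$.

\emph{Step 2: a two-point bound.} The Kullback--Leibler divergence of Bernoulli$(0.705)$ from Bernoulli$(0.705+t)$ is at most $t^2/(0.71\times0.29)\le5t^2$. By the chain rule, the divergence of the data law under $\nu_0$ from that under $\nu_t$ is at most
\[
5t^2E_{\nu_0}N_1\le16080\,\epsilon j^2/p^2<1/2.
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. Their ATEs differ by $pt=4j/\sqrt n$. Hence one of the two laws, say $\nu$, satisfies
\[
P_\nu\{\sqrt n\,|\tilde\tau_n-\tau(\nu)|\ge2j\}\ge1/4.
\]

\emph{Step 3: a slack law that imitates $\nu$.} Since $Q$ has no atoms, we can split $A_j$ into $M$ pieces of equal probability. For signs $e=(e_1,\dots,e_M)$, obtain $\nu^e$ by adding $e_l(0.2,-0.2)$ to $\nu$ on the $l$th piece. Every $\nu^e$ is slack.

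Draw the signs independently and uniformly. Outside an event of probability at most $n^2/M$, no piece contains two of $X_1,\dots,X_n$. For such covariates, the likelihood of the data is a design factor, free of $e$, times
\[
\prod_{i=1}^n\nu^e(X_i,W_i)^{Y_i}\{1-\nu^e(X_i,W_i)\}^{1-Y_i}.
\]
Each factor is affine in at most one sign, and no sign occurs twice. The average over $e$ is therefore the likelihood under $\nu$. So the averaged data law is within $n^2/M$ of the data law under $\nu$ in total variation.

Moreover, $\tau(\nu^e)-\tau(\nu)$ has mean zero and variance at most $1/M$. By Chebyshev's inequality, the average over $e$ of $P_{\nu^e}\{\sqrt n|\tilde\tau_n-\tau(\nu^e)|\ge2j-1/2\}$ is at least $1/4-n^2/M-4n/M$. For large $M$, some choice of signs thus gives \eqref{eq:bad} with $\mu^{(j)}=\nu^e$.

\emph{Step 4: the limit.} The sets $A_j$ are disjoint, so $\mu^{(j)}$ converges pointwise to a slack law $P$. This law differs from $\mu^{(j)}$ only on a set of probability at most $\sum_{l>j}2^{-l}/(10n_j)\le1/(20n_j)$. At sample size $n_j$, the two data laws are therefore within $1/20$ in total variation. Their ATEs differ by at most $1/(10n_j)$. From \eqref{eq:bad},
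\[
P\{\sqrt{n_j}\,|\tilde\tau_{n_j}-\tau(P)|\ge j\}\ge1/5-1/20=0.15\quad\text{for all }j\ge1.
\]
This proves (b). \qed

\section{Auxiliary Lemmas}

Throughout this section $P\in\mathcal M$, and the conventions at the start of Appendix A remain in force.

\begin{lemma}\label{lem:stab}
Problem \eqref{eq:opt} has an a.s.\ unique solution $\pi^*$, and $\pi^*>0$ a.s. If $\pi_k\in\Pi$ and $\limsup_kC_\ell(\pi_k)\le0$ for every $\ell$, then $\liminf_kv(\pi_k)\ge v^*$. If in addition $\limsup_kv(\pi_k)\le v^*$, then $\pi_k\to\pi^*$ in $L^1(P_X)$.
\end{lemma}
\begin{proof}
The set $\Pi$ is weakly sequentially compact in $L^2(P_X)^K$, and each $C_\ell$ is weakly continuous. The functional $v$ is convex and, by Fatou's lemma, lower semicontinuous in norm. It is therefore weakly lower semicontinuous. Passing to weakly convergent subsequences proves both the existence of $\pi^*$ and the lower limit. Positivity follows from Assumption \ref{a:fin}.

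For $a,b\in(0,1]$,
\[
\frac1{2a}+\frac1{2b}-\frac2{a+b}=\frac{(a-b)^2}{2ab(a+b)}\ge\frac{(a-b)^2}4.
\]
Hence, whenever $v(\pi_k)<\infty$,
\[
\frac14\sum_wE\{\sigma^2(\pi_k-\pi^*)^2\}\le\frac{v(\pi_k)+v^*}2-v\Big(\frac{\pi_k+\pi^*}2\Big).
\]
The lower limit already proved applies to the midpoints. Under the additional hypothesis, the right side thus tends to zero. As $\sigma>0$, $\pi_k\to\pi^*$ in measure, and hence in $L^1$. A constant sequence gives uniqueness.
\end{proof}

The second part of the next lemma rests on the quasi relative interior idea of Borwein and Lewis (1992). We give a direct argument.

\begin{lemma}\label{lem:step}
For every $\eta>0$ there is $\pi\in\Pi_\infty$ with $v(\pi)\le v^*+\eta$ and $C_\ell(\pi)\le\eta$ for all $\ell$. If $d<\infty$, it can be chosen with $C_\ell(\pi)=C_\ell(\pi^*)$ for all $\ell$.
\end{lemma}
\begin{proof}
Take any $\pi'\in\Pi$ and $0<t<1$. The allocations $(1-t)E_k\pi'+t/K$ belong to $\Pi_\infty$. They converge a.s.\ and in $L^2$ to $(1-t)\pi'+t/K$. By dominated convergence, their values of $v$ tend to a limit that is at most $v(\pi')/(1-t)$. Letting $t\downarrow0$ shows that $\Pi_\infty$ is $L^2$-dense in $\Pi$. It also gives $\pi_j\in\Pi_\infty$ with $\pi_j\to\pi^*$ in $L^2$ and $\limsup_jv(\pi_j)\le v^*$. By Assumption \ref{a:mom}, $\sup_\ell|C_\ell(\pi_j)-C_\ell(\pi^*)|\to0$. This proves the first statement.

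Now let $1\le d<\infty$, $C=(C_1,\dots,C_d)$ and $z=C(\pi^*)$. We claim that $z$ lies in the relative interior of the convex set $C(\Pi)$. Otherwise there is $\lambda\in\mathbb R^d$ such that $\lambda^\top C$ is nonconstant on $\Pi$ and is minimized at $\pi^*$ (Rockafellar, 1970, Theorem 11.6). A minimizing allocation must a.s.\ be supported on the arms that minimize $\sum_\ell\lambda_\ell r_\ell(X,w)$. Since $\pi^*>0$, this sum is a.s.\ the same for all arms. Then $\lambda^\top C$ is constant, a contradiction.

The convex sets $C(\Pi_\infty)$ and $C(\Pi)$ have the same closure. They therefore have the same affine hull and relative interior (Rockafellar, 1970, Theorem 6.3). So there are $\nu_1,\dots,\nu_N\in\Pi_\infty$ such that the convex hull of the $C(\nu_l)$ contains a relative neighborhood of $z$.

Fix $0<t<1$. The point $z+(1-t)\{z-C(\pi_j)\}/t$ lies in the affine hull and tends to $z$. For large $j$ it thus equals $C(\nu)$ for a convex combination $\nu$ of the $\nu_l$. The allocation $\pi=(1-t)\pi_j+t\nu\in\Pi_\infty$ satisfies
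\[
C(\pi)=z,\qquad v(\pi)\le(1-t)v(\pi_j)+t\max_lv(\nu_l).
\]
The maximum is finite and does not depend on $t$. Choose $t$ small and then $j$ large.
\end{proof}

We next consider one stratum with cell $A$, observed up to time $n$. Condition on the history before its block and on the cell labels within the block. Its size $N$ and its target are then fixed. Its subjects are i.i.d.\ from $P(\cdot\mid X\in A)$ and independent of their assignments. A start-up stratum is the case of a uniform target and $\gamma=0$.

\begin{lemma}\label{lem:dbcd}
Under this conditioning, suppose that $N\ge1$ and that the target satisfies $\rho_w\ge1/b$ for all $w$.
\begin{enumerate}
\item[(a)] If $p_{jw}$ is the probability of arm $w$ used for the $j$th subject, then $\sum_{j\le N}E|p_{jw}-\rho_w|\lesssim b\sqrt N$.
\item[(b)] Let $\bar Y_w$ be the average response to arm $w$, let $\theta=E\{Y(w)\mid X\in A\}$, and put
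\[
R=N(\bar Y_w-\theta)-\rho_w^{-1}\sum_{j\le N}I\{W_j=w\}(Y_j-\theta).
\]
Then $ER^2\le22b^4E\{Y^2(w)\mid X\in A\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $N_{jw}$ be the count of arm $w$ after $j$ subjects. Put $D_{jw}=N_{jw}-j\rho_w$ and $V_j=\sum_wD_{jw}^2/\rho_w$. Then
\[
V_{j+1}-V_j=2\sum_w\frac{D_{jw}(I\{W_{j+1}=w\}-\rho_w)}{\rho_w}+\frac1{\rho_{W_{j+1}}}-1.
\]
The sum has conditional mean zero while some arm is empty. Afterwards, with $t_w=N_{jw}/(j\rho_w)$, its conditional mean is $j\sum_w\rho_w(t_w-1)(p_{j+1,w}/\rho_w-1)$. By \eqref{eq:dbcd}, this is $j$ times the covariance, under $\rho$, of $t_w$ and a nonincreasing function of $t_w$. It is therefore nonpositive.

Thus the increment of $V_j$ has conditional mean at most $b$. By the Cauchy--Schwarz inequality, its square is at most $8bV_j+2b^2$. Hence $EV_{j+1}^2\le EV_j^2+10bEV_j+2b^2$, and induction gives
\[
EV_j\le bj,\qquad EV_j^2\le5b^2j^2.
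\]

For (a), let $j\ge1$ and $t=\max_w|t_w-1|\le\sqrt{bV_j}/j$. If $t\le1/2$, formula \eqref{eq:dbcd} gives $|p_{j+1,w}-\rho_w|\lesssim t$, with a constant depending only on $\gamma$. If $t>1/2$, the same bound is trivial. Since $Et\le b/\sqrt j$ and $p_{1w}=\rho_w$, summation proves (a).

For (b), observe that $R=-D_{Nw}(\bar Y_w-\theta)/\rho_w$, also when $N_{Nw}=0$. Given the assignments, $\bar Y_w-\theta$ has second moment at most $E\{Y^2(w)\mid X\in A\}/\max(N_{Nw},1)$. Treating $N_{Nw}\ge N\rho_w/2$ and its complement separately, we obtain
\[
\frac{D_{Nw}^2}{\max(N_{Nw},1)}\le\frac{2D_{Nw}^2}{N\rho_w}+\frac{4D_{Nw}^4}{N^2\rho_w^2}\le\frac{2V_N}N+\frac{4V_N^2}{N^2}.
\]
The right side has expectation at most $2b+20b^2\le22b^2$, which proves (b).
\end{proof}

To remove the conditioning, note that $I\{N>0\}\le\sqrt N\le N^{2/q}$ and $EN\le nP_X(A)$. For $f\ge0$, Jensen's and H\"older's inequalities give
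\begin{equation}\label{eq:cell}
P(N>0)E(f\mid A)\le E(\sqrt N)E(f\mid A)\le\{nP_X(A)\}^{2/q}E(f\mid A)\le n^{2/q}\|f\|_{q/2}.
\end{equation}
No lower bound on the probability of the cell is needed.

\begin{lemma}\label{lem:prob}
Let $f_k\ge0$ be deterministic functions on $\mathcal X$ with $\sup_k\|f_k\|_{q/2}<\infty$. For each $w$,
\[
\Gamma_n:=\sum_{i=1}^n\delta_{k(i)}^{-2}\int|p_i(x,w)-\rho_{(i)}(x,w)|f_{k(i)}(x)\,dP_X(x)=o(n)\quad\text{a.s.}
\]
\end{lemma}
\begin{proof}
The expectation of $\Gamma_n$ is unchanged if each integral is replaced by its integrand at $X_i$. By Lemma \ref{lem:dbcd}(a) and \eqref{eq:cell}, each stratum then contributes $\lesssim\delta_{k(n)}^{-3}n^{2/q}$. Thus $E\Gamma_n\le n^{2/q+o(1)}$. It follows that $\sum_jE\Gamma_{2^j}/2^j<\infty$, so $\Gamma_{2^j}/2^j\to0$ a.s. The claim follows because $\Gamma_n$ is nondecreasing.
\end{proof}

\begin{lemma}\label{lem:est}
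Almost surely, $\sup_{\Pi_k}|\hat v_k-v_k|\to0$ and $\sup_{\Pi_k}|\hat G_k-G_k|=o(\delta_k)$.
\end{lemma}
\begin{proof}
Write $m=m_k$. By \eqref{eq:tune} and the Borel--Cantelli lemma, any nonnegative random sequence whose means decay geometrically in $k$ is $o(\delta_k)$ a.s. We apply this observation to each error below.

The error in $\hat G_k$ is at most
\[
\sum_{\ell\le k\wedge d}\sum_{A,w}\Big|\frac Km\sum_iI\{X_i\in A,W_i=w\}Z_{i\ell}-E\{Z_\ell(w);X\in A\}\Big|.
\]
Its mean is $\lesssim kJ_km^{-1/2}$. This proves the second claim.

For a cell with $N\ge1$ subjects, Lemma \ref{lem:dbcd}(b) with $b=K$ shows that the conditional mean of $N(\hat\mu_k-\mu_k)^2$ is $\lesssim E\{Y^2(w)\mid X\in A\}$. By \eqref{eq:cell}, applied to this sample of size $m$,
\[
\mathcal E_k:=\frac1m\sum_i\sum_w\{\hat\mu_k(X_i,w)-\mu_k(X_i,w)\}^2
\]
has mean $\lesssim J_km^{2/q-1}$.

For i.i.d.\ centered variables and $1\le r\le2$, von Bahr and Esseen (1965) proved $E|\sum_{i\le m}\chi_i|^r\le2mE|\chi_1|^r$. With $r=q/2$, this shows that
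\[
\mathcal E_k':=\sum_{A,w}\Big|\frac Km\sum_iI\{X_i\in A,W_i=w\}\{Y_i-\mu_k(X_i,w)\}^2-E\{\sigma_k^2(X,w);X\in A\}\Big|
\]
also has mean $\lesssim J_km^{2/q-1}$. Centering a sum of squares at $\hat\mu_k$ instead of $\mu_k$ lowers it by the number of terms times $(\hat\mu_k-\mu_k)^2$. So the second terms of $\hat v_k$ and $v_k$ differ, uniformly on $\Pi_k$, by at most $(\mathcal E_k'+K\mathcal E_k)/\delta_k\to0$.

Finally, the empirical standard deviations of $\sum_w\hat\mu_k(X_i,w)$ and $\Delta_k(X_i)$ differ by at most $\sqrt{K\mathcal E_k}$. The first two empirical moments of $\Delta_k(X_i)$ have mean absolute errors $\lesssim m^{2/q-1}$, by the same moment inequality. Hence the first terms of $\hat v_k$ and $v_k$ also differ by $o(1)$ a.s.
\end{proof}

\end{document}
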